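\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\bluebox}[1]{\colorbox{myblue}{\hspace{.5em}#1\hspace{.5em}}}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}_+}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
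\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\oi}[2]{\left]#1,#2\right[}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\textsf{Convex diffusions converge strongly in dimension two\\
but need not in dimension three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Gradient trajectories and proximal iterates of a convex function with a minimizer converge weakly. Abstract counterexamples show that strong convergence can fail, even after Ces\`aro averaging.

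We determine when this failure occurs for the scalar diffusion equation $\partial_tu=\dv D_\xi j(x,\nabla u)$ on a $d$-dimensional torus, where $j$ is a smooth, possibly degenerate, convex integrand of at most quadratic growth. If $d\leq 2$, then every solution converges strongly, with no assumption of coercivity or symmetry. If $d=3$, then these equations reproduce every convex gradient trajectory in separable Hilbert space, up to an isometry, a change of time, and an arbitrarily small error that is uniform in time. Applying this to the Gaussian sequence of Bauschke and Tung, we obtain for each $d\geq3$ a bounded solution with smooth initial value that converges only weakly. The associated proximal mapping preserves order and integrals and is nonexpansive in every $L^p$, yet it has a uniformly bounded orbit whose Ces\`aro means have no subsequence converging in measure.
\end{abstract}

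\section{Introduction}

Our setting is the real Hilbert space
\begin{empheq}[box=\bluebox]{equation}
\bX=L^2(\TT^d),\quad\text{where $d\geq1$ and $\TT^d=(\RR/8\mathbb Z)^d$.}
\end{empheq}
The period is chosen for convenience only. We call $j\in C^\infty(\TT^d\times\RR^d)$ \emph{admissible} if there is a constant $C_j$ such that, for all $x$ and $\xi$,
\begin{empheq}[box=\bluebox]{equation}
\label{e:adm}
j(x,\cdot)\text{ is convex},\quad 0\leq j(x,\xi)\leq C_j|\xi|^2,\quad |D_x^2j(x,\xi)|\leq C_j|\xi|^2.
\end{empheq}
Set $J(v):=\int j(x,\nabla v)\,dx$ for $v\in H^1(\TT^d)$ and $J:=+\infty$ elsewhere. Let $E$ be the lower semicontinuous envelope of $J$ on $\bX$. Then $E$ is convex, it is minimized by the constants, and its gradient flow is the diffusion equation
\begin{empheq}[box=\bluebox]{equation}
\label{e:pde}
\partial_tu=\dv D_\xi j(x,\nabla u)
\end{empheq}
(see Proposition~\ref{p:wp}). General theory describes its solutions for large times as follows.

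\begin{fact}[Bruck, Martinet, Rockafellar]
\label{f:weak}
{\rm (See \cite{Bruck,Martinet,Rock}.)}
Let $\Phi$ be a proper lower semicontinuous convex function on a Hilbert space, and assume that $\Phi$ has a minimizer. Then each gradient trajectory of $\Phi$, and each sequence $(\Prox_{\lambda\Phi}^n\bx)_{n\geq0}$ with $\lambda>0$, converges weakly to a minimizer. If $\Phi$ is even, then the trajectories converge strongly.
\end{fact}

Compactness of the trajectory also gives strong convergence. Without symmetry or compactness, there are counterexamples.

\begin{example}[Baillon, G\"uler]
{\rm (See \cite{Baillon78,Guler}.)}
On $\ell^2$, the convergence in Fact~\ref{f:weak} can fail to be strong, both for trajectories and for proximal iterates.
\end{example}

The situation is the same for Ces\`aro means, which converge weakly for every nonexpansive mapping with a fixed point \cite{Baillon75}.

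\begin{example}[Krengel--Lin, Bauschke--Tung]
{\rm (See \cite{KL,BT1,BT2}.)}
The Ces\`aro means can fail to converge strongly for an order preserving nonexpansive mapping in $L^2$. They can also fail to do so for a firmly nonexpansive mapping, and even for a proximal mapping.
\end{example}

The mappings and functions in these examples are designed directly in sequence or function space. To our knowledge, none of them comes from a differential equation such as \eqref{e:pde}, which is local and smooth and obeys the comparison principle. \emph{We ask whether this structure forces strong convergence, and we show that it does exactly when $d\leq2$.} More precisely, we prove the following.

\begin{itemize}[itemsep=0pt]
\item[\bf R1] For $d=3$, solutions of \eqref{e:pde} shadow every convex gradient trajectory and every proximal sequence in a separable Hilbert space (see Theorem~\ref{t:shadow} and Corollary~\ref{c:univ}).
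\item[\bf R2] For every $d\geq3$, some equation \eqref{e:pde} has a bounded solution with smooth initial value that converges weakly but not strongly (see Theorem~\ref{t:counter}(i)).
\item[\bf R3] The corresponding proximal mapping preserves order and integrals and is nonexpansive in every $L^p$, but no subsequence of its Ces\`aro means at that initial value converges in measure (see Theorem~\ref{t:counter}(ii)).
\item[\bf R4] For $d\leq2$, all solutions, proximal iterates and Ces\`aro means converge strongly. This remains true in any dimension if, at each point, the medium conducts in $0$, $1$ or $d$ independent directions (see Theorem~\ref{t:strong}).
\end{itemize}

Section~\ref{s:motiv} explains the idea of the construction, and Section~\ref{s:aux} collects tools for gradient flows. The two components of the construction, the valves and the medium, are built in Sections~\ref{s:valves} and~\ref{s:medium}. They are combined in Section~\ref{s:main} to prove \textbf{R1}--\textbf{R3}. Section~\ref{s:plane}, which relies only on Section~\ref{s:aux}, proves \textbf{R4}.

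For convex analysis and nonlinear semigroups we refer to \cite{BC,Brezis}. We write $r_+:=\max\{r,0\}$, and we fix a smooth increasing function $\Theta\colon\RR\to[0,1]$ that equals $0$ on $\left]-\infty,1/4\right]$ and $1$ on $\left[3/4,+\infty\right[$.

\section{Motivation for the construction}
\label{s:motiv}

We start from the sequence of Bauschke and Tung \cite{BT1}. The curve $\bc(t):=\big(e^{-t^2}t^k\sqrt{2^k/k!}\,\big)_{k\geq0}$ in $\ell^2$ satisfies $\scal{\bc(s)}{\bc(t)}=e^{-(s-t)^2}$, and $\bc(t)\weakly\bzero$ as $t\to\infty$. For $\delta>0$ and $n\geq0$, put
\begin{equation}
\label{e:BT}
\bx_n:=\rho_n\bc(s_n),\qquad s_n:=\sum_{k=1}^n\frac{\delta}{k},\qquad \rho_n:=\exp\Big(-\sum_{k=1}^n\frac{\delta^2}{k^2}\Big).
\end{equation}
Then $\bx_n\weakly\bzero$ and $1\geq\|\bx_n\|\geq e^{-\delta^2\pi^2/6}$. For $1\leq n\leq m$ and $\Delta:=s_m-s_n$, we have
\begin{equation}
\label{e:BT2}
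\scal{\bx_{n-1}-\bx_n}{\bx_m}=\rho_n\rho_me^{-\Delta^2}\big(e^{-2\Delta\delta/n}-1\big)\leq0,\quad\text{with equality if $m=n$.}
\end{equation}
So step $n$ is a projection onto a halfspace that contains all later terms.

The rest of this section is informal. Regard a vector $\bx$ as the random variable $\omega\mapsto\scal{\bx}{\omega}$, where $\omega$ is a standard Gaussian sequence, and think of $\scal{\bx}{\omega}$ as the temperature of a body labelled $\omega$. Let $\nu$ be the unit vector in the direction $\bx_{n-1}-\bx_n$. Pair each $\omega$ satisfying $\scal{\nu}{\omega}>0$ with its mirror image $\omega':=\omega-2\scal{\nu}{\omega}\nu$. Then
\[
\scal{\bx}{\omega}-\scal{\bx}{\omega'}=2\scal{\nu}{\omega}\scal{\bx}{\nu}.
\]
By \eqref{e:BT2}, body $\omega$ is hotter than body $\omega'$ in state $\bx_{n-1}$, equally hot in state $\bx_n$, and never hotter afterwards. Hence step $n$ is carried out by one-way valves that pass heat from $\omega$ to $\omega'$, and \emph{these valves stay closed during all later steps}. We can therefore install the valves for all steps at once, with rapidly decreasing conductances, and obtain an autonomous system.

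To make the system local, we represent each body by a two-dimensional conducting plate. A stack of such plates fills a region of $\RR^3$. We cut every plate along a slit and shear one side of it, so that different plates face each other across the cut. The valves are placed there.

\section{Auxiliary results}
\label{s:aux}

\subsection{Trajectories, iterates, and means}

In this subsection, $\Phi$ is a lower semicontinuous convex function on a Hilbert space $\bH$, and $\min\Phi=0$. Recall from \cite{Brezis} that $-\partial\Phi$ generates a semigroup of nonexpansive mappings $S_t=\lim_n\Prox^n_{(t/n)\Phi}$ on $\overline{\dom}\,\Phi$, and that $\Phi(S_t\bx)$ decreases to $0$. If $\bx\in\dom\Phi$, then $u(t):=S_t\bx$ satisfies $u'\in L^2(\RP;\bH)$ and $-u'\in\partial\Phi(u)$ almost everywhere.

The first lemma is an error estimate of the kind used in \cite{NSV}.

\begin{lemma}
\label{l:stab}
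Let $u(t)=S_t\bx$ with $\bx\in\dom\Phi$, and let $v\colon[0,T]\to\dom\Phi$ be absolutely continuous. Let $g\colon[0,T]\to\bH$ and $\gamma\colon[0,T]\to\RP$ be integrable, and suppose that, for almost every $t$,
\begin{equation}
\label{e:approxsub}
(\forall w\in\bH)\quad \Phi(w)\geq\Phi(v(t))+\scal{g(t)}{w-v(t)}-\gamma(t).
\end{equation}
Then
\[
\max_{[0,T]}\|u-v\|\leq\|u(0)-v(0)\|+\Big(2\int_0^T\gamma\Big)^{1/2}+2\int_0^T\|v'+g\|.
\]
\end{lemma}
\begin{proof}
Adding \eqref{e:approxsub} with $w=u$ to $\Phi(v)\geq\Phi(u)+\scal{u'}{u-v}$ gives $\scal{u'+g}{u-v}\leq\gamma$. Hence $\frac12\frac{d}{dt}\|u-v\|^2\leq\gamma+\|v'+g\|\,\|u-v\|$. The maximum $M$ thus satisfies $M^2\leq\|u(0)-v(0)\|^2+2\int\gamma+2M\int\|v'+g\|$, and the claim follows.
\end{proof}

The next lemma is essentially known; compare \cite{Guler,NSV}. Item (ii) is a case of \cite[Theorem~3.1]{BT2}.

\begin{lemma}
\label{l:prox}
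Let $\lambda>0$, $\bx_0\in\bH$, and $\bx_n:=\Prox_{\lambda\Phi}^n\bx_0$. Let $v$ be the piecewise affine curve with $v(n\lambda)=\bx_n$.
\begin{enumerate}
\item If $\bx_0\in\dom\Phi$, then $\|S_t\bx_0-v(t)\|\leq\sqrt{\lambda\Phi(\bx_0)}$ for all $t\geq0$.
\item $\bx_n-\frac1n\sum_{k=1}^n\bx_{k-1}\to\bzero$.
\item If all trajectories of $\Phi$ converge strongly, then so do $(\bx_n)_{n\geq0}$ and its Ces\`aro means.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): On $[(n-1)\lambda,n\lambda]$, write $v=\bx_n+\theta(\bx_{n-1}-\bx_n)$ and $g:=-v'\in\partial\Phi(\bx_n)$. Since $\scal{g}{v-\bx_n}\geq0$, convexity gives \eqref{e:approxsub} with $\gamma=\theta(\Phi(\bx_{n-1})-\Phi(\bx_n))$. As $2\int_0^\infty\gamma\leq\lambda\Phi(\bx_0)$, Lemma~\ref{l:stab} applies.

(ii): For a minimizer $\bz$ and $n\geq1$, the subgradient inequality yields
\[
2\lambda\Phi(\bx_n)\leq\|\bx_{n-1}-\bz\|^2-\|\bx_n-\bz\|^2,\qquad
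\|\bx_n-\bx_{n+1}\|^2\leq\lambda\big(\Phi(\bx_n)-\Phi(\bx_{n+1})\big).
\]
So $(\Phi(\bx_n))_{n\geq1}$ is summable and decreasing, whence $n\Phi(\bx_n)\to0$. The step lengths decrease, so $n\|\bx_{2n}-\bx_{2n+1}\|^2\leq\lambda\Phi(\bx_n)$. Therefore $k(\bx_k-\bx_{k-1})\to\bzero$. The vector in (ii) equals $\frac1n\sum_{k=1}^nk(\bx_k-\bx_{k-1})$.

(iii): By (i), the tail $(\bx_{m+n})_{n\geq0}$ stays within $\sqrt{\lambda\Phi(\bx_m)}$ of a strongly convergent sequence. Since $\Phi(\bx_m)\to0$, the sequence is Cauchy.
\end{proof}

\subsection{The equation}

Let $j$ be admissible, and let $S_t$ now denote the semigroup of $E$. Since $j(x,\cdot)$ is convex and nonnegative,
\begin{equation}
\label{e:grad}
|D_\xi j(x,\xi)|\,|\xi|\leq\max_{|\xi'|\leq2|\xi|}j(x,\xi').
\end{equation}
In particular, $|D_\xi j(x,\xi)|\leq4C_j|\xi|$, and $J$ is continuous and G\^ateaux differentiable on $H^1$. We check that the semigroup produces weak solutions in the usual sense, although $j$ may be degenerate. Item (i) below is the standard complete accretivity property \cite{BenCr}.

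\begin{proposition}
\label{p:wp}
The following hold.
\begin{enumerate}
\item The mappings $\Prox_{\lambda E}$ and $S_t$ fix the constants, preserve order and integrals, and are nonexpansive for every $L^p$ norm, $1\leq p\leq\infty$.
\item $E=J$ on $H^1$.
\item If $u_0\in H^1$, then $u(t):=S_tu_0$ is the unique distributional solution of \eqref{e:pde} with $u(0)=u_0$, $u\in L^\infty_{\rm loc}(\RP;H^1)$ and $\partial_tu\in L^2_{\rm loc}(\RP;\bX)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $g\in\bX$ and $\lambda,\varepsilon>0$, let $v_\varepsilon$ minimize $\frac12\|v-g\|^2+\lambda J(v)+\varepsilon\|\nabla v\|^2$ over $H^1$. As $\varepsilon\downarrow0$, the numbers $\frac12\|v_\varepsilon-g\|^2+\lambda J(v_\varepsilon)$ tend to the infimum of $\frac12\|\cdot-g\|^2+\lambda J$, which is the minimum of $\frac12\|\cdot-g\|^2+\lambda E$. By strong convexity,
\begin{equation}
\label{e:visc}
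v_\varepsilon\to v:=\Prox_{\lambda E}g\quad\text{and}\quad J(v_\varepsilon)\to E(v).
\end{equation}

(i): Constants are minimizers, hence fixed. Let $\tilde v_\varepsilon,\tilde v$ correspond to a second datum $\tilde g$, and let $\Psi\in C^2(\RR)$ be convex with $\Psi''$ bounded. Test the difference of the two Euler equations with $\Psi'(v_\varepsilon-\tilde v_\varepsilon)$. Monotonicity of $D_\xi j(x,\cdot)$ gives
\[
\int\Psi'(v_\varepsilon-\tilde v_\varepsilon)\big((g-\tilde g)-(v_\varepsilon-\tilde v_\varepsilon)\big)\geq0.
\]
Thus $\int\Psi(v-\tilde v)\leq\int\Psi(g-\tilde g)$. By approximation we may take $\Psi(r)$ to be $r_+$, $\pm r$, or $|r|^p$ with $p<\infty$, and then let $p\to\infty$. This proves the claims for $\Prox_{\lambda E}$. They pass to $S_t$ by the exponential formula.

(ii): Let $g\in H^1$. Let $Z$ be a centred Gaussian vector in $\RR^d$ with covariance $2s\operatorname{Id}$. Jensen's inequality, Taylor's formula and \eqref{e:adm} show that, for $w\in H^1$,
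\[
J(e^{s\Delta}w)\leq\mathbb E\int j(x+Z,\nabla w(x))\,dx\leq J(w)+dC_js\|\nabla w\|^2.
\]
Also $\|\nabla e^{s\Delta}w\|\leq\|\nabla w\|$. Compare the minimizer $v_\varepsilon$ with $e^{s\Delta}v_\varepsilon$, divide by $s$, and let $s\downarrow0$. We get $\scal{\nabla v_\varepsilon}{\nabla(v_\varepsilon-g)}\leq\lambda dC_j\|\nabla v_\varepsilon\|^2$. If $\lambda dC_j<1$, then \eqref{e:visc} and weak lower semicontinuity in $H^1$ give
\begin{equation}
\label{e:H1}
\|\nabla v\|\leq(1-\lambda dC_j)^{-1}\|\nabla g\|\quad\text{and}\quad J(v)\leq E(v)\leq E(g).
\end{equation}
As $\lambda\downarrow0$, we have $v\weakly g$ in $H^1$. Hence $J(g)\leq E(g)$, and the reverse inequality is trivial.

(iii): The exponential formula and \eqref{e:H1} give $\|\nabla u(t)\|\leq e^{dC_jt}\|\nabla u_0\|$. By (ii) and the definition of $E$, for $w\in H^1$ and $g\in\bX$ we have $g\in\partial E(w)$ if and only if $g\in\partial J(w)$, that is, $g=-\dv D_\xi j(x,\nabla w)$. So in the stated class, \eqref{e:pde} is equivalent to $-\partial_tu\in\partial E(u)$.
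\end{proof}

\section{The valves}
\label{s:valves}

The bodies of Section~\ref{s:motiv} will be labelled by $y\in\oi01$. Functions on $\oi01$ are extended by zero to $\RR$.

A \emph{valve} is a pair $(\alpha,h)$, where $h\in\oi{-1}{1}$ is a dyadic rational, $\alpha\in C_c^\infty(\RR)$ is nonnegative, and both $\supp\alpha$ and $h+\supp\alpha$ lie in $\oi01$. A \emph{bank} is a finite family $\cB$ of valves. Its energy on $L^2(0,1)$ is
\begin{empheq}[box=\bluebox]{equation}
F_\cB(f):=\frac12\sum_{(\alpha,h)\in\cB}\int\alpha\,(Q_hf)^2\,dy,\quad Q_hf(y):=\big(f(y)-f(y+h)\big)_+.
\end{empheq}
The gradient of $F_\cB$ is Lipschitz continuous and is given by
\begin{equation}
\label{e:gradF}
\scal{\nabla F_\cB(f)}{g}=\sum_{(\alpha,h)\in\cB}\int\alpha(y)\,Q_hf(y)\,\big(g(y)-g(y+h)\big)\,dy.
\end{equation}
In particular, $\scal{\nabla F_\cB(f)}{f}=2F_\cB(f)$. We say that $\cB$ \emph{blocks} $f$ if, for each $(\alpha,h)\in\cB$, we have $f(y)\leq f(y+h)$ for almost every $y$ in a neighbourhood of $\supp\alpha$. The blocked functions form a convex cone.

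Split the binary digits of $y\in\oi01$ into infinitely many infinite subsequences, indexed by $i\geq0$. Let $y_i$ be the number whose binary digits form the $i$th subsequence, and let $g_i(y)$ be the standard normal quantile of $y_i$. The $g_i$ are independent standard Gaussian variables on $\oi01$. With $(\be_i)_{i\geq0}$ the standard basis of $\ell^2$, we obtain the linear isometry
\begin{empheq}[box=\bluebox]{equation}
W\colon\ell^2\to L^2(0,1)\colon\bw\mapsto\sum_{i\geq0}\scal{\bw}{\be_i}\,g_i.
\end{empheq}

\begin{lemma}[one projection is performed by one bank]
\label{l:bank}
Let $\bz,\bz'\in\ell^2$ be finitely supported, with $\scal{\bz-\bz'}{\bz'}=0$. Let $Z\subseteq\ell^2$ be a bounded set such that
\[
\inf_{\bw\in Z}\scal{\bw}{\be_0}>0\quad\text{and}\quad\sup_{\bw\in Z}\scal{\bz-\bz'}{\bw}\leq0.
\]
Then for every $\eta>0$ there is a bank $\cB$ that blocks every element of $W(Z)$ and satisfies
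\begin{equation}
\label{e:bank}
(\forall\theta\in[0,1])\quad\big\|\nabla F_\cB\big(W\bz'+\theta W(\bz-\bz')\big)-2\theta W(\bz-\bz')\big\|\leq\eta.
\end{equation}
\end{lemma}
\begin{proof}
If $\bz=\bz'$, take the empty bank. Otherwise set $\nu:=(\bz-\bz')/\|\bz-\bz'\|$. Choose $N\geq1$ with $\bz,\bz'\in\RR^N=\operatorname{span}\{\be_0,\dots,\be_{N-1}\}$. The law of $G:=(g_0,\dots,g_{N-1})$ is the standard Gaussian measure $\gamma_N$. For small $\delta>0$, consider the shifted reflection
\[
\cR\omega:=\omega-2\scal{\omega}{\nu}\nu+\delta\be_0\qquad(\omega\in\RR^N).
\]
Choose finitely many disjoint open sets $A_i\subseteq\{\omega:\scal{\omega}{\nu}>\delta\}$, each of diameter at most $\delta^2$, with $\sum_i\gamma_N(A_i)\geq\frac12-\delta$. The sets $\cR A_i$ are disjoint and lie in $\{\omega:\scal{\omega}{\nu}<0\}$. Reflections preserve $\gamma_N$, and translation by $\delta\be_0$ changes its density by at most $\delta$ in $L^1$. Therefore
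\[
\sum_i\min\{\gamma_N(A_i),\gamma_N(\cR A_i)\}\geq\tfrac12-2\delta.
\]

Prescribing the first $p$ digits of each of $y_0,\dots,y_{N-1}$ confines $G(y)$ to a box, which we call a \emph{cell}. All cells have measure $2^{-pN}$. As $p\to\infty$, the cells contained in a given open set exhaust it up to a null set. So for large $p$ we can match cells $C\subseteq A_i$ one-to-one with cells $C'\subseteq\cR A_i$, for all $i$, in such a way that the matched cells $C$ have total measure at least $\frac12-3\delta$.

Fix a matched pair $(C,C')$. Up to a null set, $\{G\in C\}$ is a finite union $O$ of open dyadic intervals. Overwriting the digits that define $C$ by those that define $C'$ translates $O$ by a single dyadic rational $h$. This translation maps $O$ onto $\{G\in C'\}$, up to a null set, and it does not change $g_i$ for $i\geq N$. As the pair varies, all the sets $O$ and $O+h$ are disjoint. Choose $\alpha\in C_c^\infty(O)$ with $0\leq\alpha\leq1$, and let $\cB$ consist of the resulting valves $(\alpha,h)$. We arrange that the union $\Gamma$ of all the sets $\{\alpha=1\}$ and $\{\alpha=1\}+h$ has measure at least $1-7\delta$.

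For almost every $y\in O$ we have $W\nu(y)>0$ and $|G(y+h)-\cR G(y)|\leq\delta^2$. Hence, for each $\bw\in\ell^2$ and almost every $y\in O$,
\begin{equation}
\label{e:pair}
\big|W\bw(y)-W\bw(y+h)-2\scal{\bw}{\nu}W\nu(y)+\delta\scal{\bw}{\be_0}\big|\leq\delta^2\|\bw\|.
\end{equation}
It follows that $\cB$ blocks $W(Z)$ once $\delta\sup_Z\|\cdot\|\leq\inf_Z\scal{\cdot}{\be_0}$.

Finally, set $k:=W(\bz-\bz')$ and $f:=W\bz'+\theta k$. Since $\scal{\bz'}{\nu}=0$, \eqref{e:pair} shows that almost everywhere on $O$,
\[
k(y)>0,\qquad k(y+h)=-k(y)+\mathcal O(\delta),\qquad Q_hf(y)=2\theta k(y)+\mathcal O(\delta),
\]
with constants that depend only on $\bz$ and $\bz'$. By \eqref{e:gradF}, the function $\nabla F_\cB(f)$ takes the value $\alpha(y)Q_hf(y)$ at $y\in O$ and the opposite value at $y+h$, and it vanishes elsewhere. Thus $|\nabla F_\cB(f)-2\theta k|\leq2|k|1_{\oi01\smallsetminus\Gamma}+\mathcal O(\delta)$. This gives \eqref{e:bank} for small $\delta$.
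\end{proof}

\section{The medium}
\label{s:medium}

In this section $d=3$. We identify $\TT^3$ with $\left[-4,4\right[^3$ and write $x=(x_1,x')$, where $x'=(x_2,x_3)$.

\subsection{The plates}

Let $D_0:=\oi{-1/2}{1/2}^2$ and $D:=D_0\smallsetminus(\left[0,1/2\right[\times\{0\})$. The slit square $D$ is open and connected, and it has area $1$. Fix a smooth function $P\colon\oi{-1/2}{1/2}\to[-1,1]$ that vanishes on $\left]-1/2,0\right]$ and that, for every dyadic rational $h\in\oi{-1}1$, equals $h$ on some nonempty open interval $\Lambda_h\subseteq\oi0{1/2}$. Such a function exists because we may let these intervals accumulate only at $1/2$. Fix nonnegative functions $\omega_h\in C_c^\infty(\Lambda_h)$ with $\int\omega_h=1$.

The \emph{label}
\begin{empheq}[box=\bluebox]{equation}
Y(x):=x_1+P(x_2)1_{\{x_3<0\}}
\end{empheq}
is smooth on $\RR\times D$, and its level sets are the \emph{plates}. Where $x_2\in\Lambda_h$, the plate $y$ above the slit faces the plate $y+h$ below it. The change of variables $x\mapsto(Y(x),x')$ preserves volume. Hence
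\[
\iota f(x):=f(Y(x))1_D(x')
\]
defines a linear isometry $\iota\colon L^2(0,1)\to\bX$, and $\iota f$ vanishes outside $\oi{-1}2\times D$.

Write $Y_2:=\partial_2Y$, which is a smooth function of $x'\in D$. Choose $a\colon D\to\oi0\infty$ such that
\begin{equation}
\label{e:flat}
a,\qquad aY_2,\qquad aY_2^2,\qquad a\,(1+P'^2)^2,
\end{equation}
extended by zero, are smooth on $\RR^2$, with all derivatives vanishing outside $D$. For this, cover $D$ by the positivity sets of countably many nonnegative functions in $C_c^\infty(D)$, and add these functions with sufficiently small positive coefficients. Fix $\zeta_1\in C_c^\infty(\oi{-3}3)$ and $\zeta_3\in C_c^\infty(\oi{-1/4}{1/4})$ with values in $[0,1]$, such that $\zeta_1=1$ on $[-1,2]$ and $\zeta_3=1$ on $[-1/8,1/8]$. Define $\phi$ by $\phi''=\Theta$ and $\phi(0)=\phi'(0)=0$. Then $\frac12(r-1)_+^2\leq\phi(r)\leq\frac12r_+^2$, and consequently
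\begin{equation}
\label{e:young}
(\forall r\in\RR)(\forall q\geq0)\quad qr\leq\phi(r)+\tfrac12q^2+q.
\end{equation}
For a smooth function $b\colon\TT^3\to\RP$, our integrand is
\begin{empheq}[box=\bluebox]{equation}
\label{e:jb}
j_b(x,\xi):=\tfrac12\zeta_1(x_1)\,a(x')\big((\xi_2-Y_2\xi_1)^2+\xi_3^2\big)+b(x)\,\phi(\xi_3).
\end{empheq}
It is admissible, and $D_\xi^2j_b$ is bounded. The first term is linear heat conduction along the plates; we denote its integral by $J_0$. The second term lets heat flow downwards only. Everything except $b$ is now fixed.

\subsection{Installing a bank}

We say that a smooth function $b\geq0$ is \emph{carried} by a bank $\cA$ if it vanishes outside
\[
\bigcup_{(\alpha,h)\in\cA}\supp\alpha\times\supp\omega_h\times[-1/4,1/4].
\]
The next result adds a new bank to those already present and leaves room for later ones.

\begin{proposition}
\label{p:stage}
Let $b^-$ be carried by a bank $\cA$ that blocks $f_0,f_1\in L^2(0,1)$, and set $f(s):=f_1+e^{-2s}(f_0-f_1)$. Let $L,\eta,\beta>0$ and $n\geq1$, and let $\cB$ be a bank with
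\begin{equation}
\label{e:res}
\int_0^L\|f'(s)+\nabla F_\cB(f(s))\|\,ds<\eta.
\end{equation}
Then there exist $\kappa\in\left]0,1\right]$, $\beta^+>0$, and $b^+$ carried by $\cB$ with $\|b^+\|_{C^n}\leq\beta$, such that the following holds. If $b$ is smooth with $0\leq b-b^--b^+\leq\beta^+$, and $u$ solves \eqref{e:pde} for $j_b$ with $u(0)\in H^1$, then
\begin{equation}
\label{e:stage}
(\forall s\in[0,L])\quad\|u(s/\kappa)-\iota f(s)\|\leq\|u(0)-\iota f_0\|+7\eta.
\end{equation}
\end{proposition}
\begin{proof}
Write $F:=F_\cB$. All sums run over $(\alpha,h)\in\cB$.

\emph{Step 1: Choice of parameters.}
Multiply $f_0$ and $f_1$ by a cutoff in $C_c^\infty(\oi01)$ that equals $1$ on a large compact interval, and then mollify. This gives arbitrarily good approximations in $C_c^\infty(\oi01)$ that are still blocked by $\cA$. The strict inequality \eqref{e:res} survives. We may therefore assume that $f_0,f_1\in C_c^\infty(\oi01)$, provided that we prove \eqref{e:stage} with $6\eta$.

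Choose $p\in C_c^\infty(D)$ with $\int_Dp=1$ and
\begin{equation}
\label{e:p}
\|p-1\|_{L^2(D)}\int_0^L\|\nabla F(f(s))\|\,ds\leq\eta/2.
\end{equation}
Set $C_0:=\max_{s\in[0,L]}\sum\int\alpha\big((Q_hf(s))^2+2Q_hf(s)\big)$, and choose $r\in\left]0,1/8\right]$ with
\begin{equation}
\label{e:r}
2L(C_0+3)r\leq\eta^2.
\end{equation}
The last parameter is a small $\ell\in\oi0r$. Put $\Theta_\ell(x_3):=\Theta(x_3/\ell)$ and
\[
\kappa:=\ell^{2n+1},\qquad b^+(x):=\frac{\kappa\,\zeta_3(x_3)}{1+\Theta_\ell'(x_3)}\sum\alpha(x_1)\omega_h(x_2).
\]
The derivatives of $1/(1+\Theta_\ell')$ of order at most $n$ are $\mathcal O(\ell^{-2n})$. Hence $\|b^+\|_{C^n}\leq\beta$ for small $\ell$. In Steps 2 and 3 we write $f$ for $f(s)$, and all estimates are uniform in $s\in[0,L]$.

\emph{Step 2: An upper bound for the energy.}
Let $\psi_\ell\in C_c^\infty(D_0)$ satisfy $0\leq\psi_\ell\leq1$, $|\nabla\psi_\ell|\leq C/\ell$, and $\psi_\ell=1$ at distance at least $\ell$ from $\partial D_0$. Define the smooth function
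\[
\iota_\ell f(x):=\psi_\ell(x')\Big(\Theta_\ell(x_3)f(x_1)+\big(1-\Theta_\ell(x_3)\big)f\big(x_1+P(x_2)\big)\Big).
\]
It agrees with $\iota f$ wherever $\dist(x',\partial D)>\ell$. So $\|\iota_\ell f-\iota f\|=\mathcal O(\sqrt\ell)$, and the same holds with $f'(s)$ in place of $f(s)$.

The first term of \eqref{e:jb} vanishes on gradients of functions of $Y$. Hence only points with $\dist(x',\partial D)\leq\ell$ contribute to $J_0(\iota_\ell f)$. At such points $|\nabla\iota_\ell f|\leq C(\ell^{-1}+|P'|)$, so the integrand is at most $C\ell^{-2}a(1+P'^2)^2$. By \eqref{e:flat}, this is $\mathcal O(\ell^k)$ for every $k$. Thus $J_0(\iota_\ell f)\leq\kappa r$ for small $\ell$.

Let $(\alpha,h)$ be a valve of $\cA$ or $\cB$. For small $\ell$ we have, on $\supp\alpha\times\supp\omega_h\times[-1/4,1/4]$,
\[
\partial_3\iota_\ell f(x)=\Theta_\ell'(x_3)\big(f(x_1)-f(x_1+h)\big).
\]
Since $\cA$ blocks $f$, this gives $b^-\phi(\partial_3\iota_\ell f)=0$. Since $\phi(t)\leq\frac12t_+^2$, it also gives
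\[
\int b^+\phi(\partial_3\iota_\ell f)\,dx\leq\kappa F(f)\int\frac{\Theta_\ell'^2}{1+\Theta_\ell'}\,dx_3\leq\kappa F(f).
\]
Once $\ell$ is fixed, we choose $\beta^+>0$ with $\beta^+\max_s\|\partial_3\iota_\ell f(s)\|^2\leq\kappa r$. For every $b$ as in the statement, the energy $E$ of $j_b$ then satisfies
\begin{equation}
\label{e:upper}
E(\iota_\ell f)\leq\kappa\big(F(f)+2r\big).
\end{equation}

\emph{Step 3: A lower bound for the energy.}
Let $w\in C^\infty(\TT^3)$. For $y\in\oi01$ and $x'\in D$, let $w_y(x'):=w(y-P(x_2)1_{\{x_3<0\}},x')$ be the restriction of $w$ to the plate $y$. Set
\[
\overline w(y):=\int_Dp\,w_y,\qquad e(y):=\Big(\int_Da\,|\nabla w_y|^2\Big)^{1/2}.
\]
Then $\int_0^1e^2\leq2J_0(w)$. The support of $p$ and the finitely many segments $\supp\omega_h\times\{\pm r\}$ belonging to $\cB$ lie in a connected Lipschitz domain with compact closure in $D$. On that domain, $a$ has a positive lower bound. The Poincar\'e and trace inequalities therefore give
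\[
\Big|\overline w(y)-\int\omega_h(x_2)\,w_y(x_2,\pm r)\,dx_2\Big|\leq C\,e(y),
\]
with $C$ independent of $w$, $y$ and $\ell$. For $x_2\in\Lambda_h$ and $y\in\supp\alpha$, we have $w_y(x_2,r)=w(y,x_2,r)$ and $w_{y+h}(x_2,-r)=w(y,x_2,-r)$. Using \eqref{e:gradF} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\scal{p\,\iota\nabla F(f)}{w}&=\scal{\nabla F(f)}{\overline w}\\
&\leq\sum\int_{\{|x_3|<r\}}\alpha(x_1)\omega_h(x_2)\,Q_hf(x_1)\,\partial_3w\,dx+C_1\sqrt{J_0(w)},
\end{align*}
with $C_1$ independent of $w$ and $\ell$. Now \eqref{e:young} with $q=(1+\Theta_\ell')Q_hf$ yields
\[
Q_hf\;\partial_3w\leq\frac{\phi(\partial_3w)}{1+\Theta_\ell'}+\frac{1+\Theta_\ell'}2(Q_hf)^2+Q_hf.
\]
Moreover, $\int_{-r}^r(1+\Theta_\ell')=1+2r$ and $\kappa C_1\sqrt{J_0(w)}\leq J_0(w)+\kappa^2C_1^2$. Take $\ell$ so small that $\kappa C_1^2\leq r$. Because $b\geq b^+$, we arrive at
\begin{equation}
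\label{e:lower}
\scal{\kappa p\,\iota\nabla F(f)}{w}\leq E(w)+\kappa\big(F(f)+(C_0+1)r\big).
\end{equation}
This extends to $w\in H^1$ by continuity of $J$, and then to $w\in\bX$ by the definition of $E$.

\emph{Step 4: Comparison.}
For $0\leq t\leq L/\kappa$, put
\[
v(t):=\iota_\ell f(\kappa t),\qquad g(t):=\kappa p\,\iota\nabla F(f(\kappa t)).
\]
For small $\ell$ we have $\iota_\ell f=\iota f$ wherever $p\neq0$. Hence $\scal gv=\kappa\scal{\nabla F(f)}f=2\kappa F(f)$. Together with \eqref{e:upper} and \eqref{e:lower}, this gives \eqref{e:approxsub} for $\Phi=E$, with $\gamma=\kappa(C_0+3)r$. By \eqref{e:r}, $2\int_0^{L/\kappa}\gamma\leq\eta^2$. By \eqref{e:res} and \eqref{e:p},
\[
\int_0^{L/\kappa}\|v'+g\|\,dt=\int_0^L\|\iota_\ell f'(s)+p\,\iota\nabla F(f(s))\|\,ds\leq\eta+\frac\eta2+\mathcal O(\sqrt\ell)\leq2\eta
\]
for small $\ell$. Lemma~\ref{l:stab} now gives $\|u(t)-v(t)\|\leq\|u(0)-v(0)\|+5\eta$. Finally, $\|v(t)-\iota f(\kappa t)\|\leq\eta/2$ for small $\ell$, and \eqref{e:stage} follows with $6\eta$.
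\end{proof}

\section{Main results}
\label{s:main}

\subsection{Diffusions that shadow a given sequence}

We can now assemble the banks into one equation.

\begin{theorem}[shadowing]
\label{t:shadow}
Let $(\bx_n)_{n\geq0}$ be a bounded sequence in a separable real Hilbert space $\bH$ such that
\begin{equation}
\label{e:sweep}
(\forall\,1\leq n\leq m)\quad\scal{\bx_{n-1}-\bx_n}{\bx_m-\bx_n}\leq0.
\end{equation}
Let $\bx\colon\RP\to\bH$ be the piecewise affine curve with $\bx(n)=\bx_n$, and let $\varepsilon>0$. Then there exist a smooth function $b\geq0$, an initial value $u_0\in C^\infty(\TT^3)$, an affine isometry $\bI\colon\bH\to L^2(\TT^3)$, and an increasing bijection $\tau\colon\RP\to\RP$ such that the solution of \eqref{e:pde} for $j_b$ satisfies
\[
(\forall t\geq0)\quad\|u(t)-\bI\bx(\tau(t))\|\leq\varepsilon.
\]
\end{theorem}
\begin{proof}
After a translation, $\bzero$ is a weak cluster point of $(\bx_n)_{n\geq0}$. By \eqref{e:sweep},
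\[
0\leq c_n:=\scal{\bx_{n-1}-\bx_n}{\bx_n}\leq\tfrac12\big(\|\bx_{n-1}\|^2-\|\bx_n\|^2\big).
\]
Apply the Gram--Schmidt process to a dense sequence that includes all the $\bx_n$. This identifies $\bH$ with a subspace of $\be_0^\perp\subseteq\ell^2$ in such a way that each $\bx_n$ is finitely supported.

Take $R_0>0$, and define $R_n\geq R_{n-1}$ by $R_n(R_n-R_{n-1})=c_n$. Then $0\leq R_n-R_0\leq\|\bx_0\|^2/(2R_0)$, and we choose $R_0$ so that this bound is at most $\varepsilon/3$. The vectors $\bz_n:=R_n\be_0+\bx_n$ satisfy $\scal{\bz_{n-1}-\bz_n}{\bz_n}=0$. Hence, for $m\geq n$,
\[
\scal{\bz_{n-1}-\bz_n}{\bz_m}=(R_{n-1}-R_n)(R_m-R_n)+\scal{\bx_{n-1}-\bx_n}{\bx_m-\bx_n}\leq0.
\]

For $n\geq1$, set $\eta_n:=2^{-n}\varepsilon/24$, and choose $L_n\geq1$ with $e^{-2L_n}\|\bz_{n-1}-\bz_n\|\leq\eta_n$. Apply Lemma~\ref{l:bank} to $\bz_{n-1}$, $\bz_n$ and $Z=\{\bz_m\}_{m\geq n}$, with tolerance $\eta_n/(2L_n)$. We get a bank $\cB_n$ that blocks $W\bz_m$ for all $m\geq n$. It satisfies \eqref{e:res}, with $L_n$ and $\eta_n$, for the path
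\[
f^{(n)}(s):=W\bz_n+e^{-2s}W(\bz_{n-1}-\bz_n).
\]

We now define $b_n$, $\kappa_n$ and $\beta_n^+$ recursively. The bank $\cB_1\cup\dots\cup\cB_{n-1}$ blocks $W\bz_{n-1}$ and $W\bz_n$, and it carries $b^-:=b_1+\dots+b_{n-1}$. Apply Proposition~\ref{p:stage} with $\cB=\cB_n$ and $\beta:=2^{-n}\min\{1,\beta_1^+,\dots,\beta_{n-1}^+\}$, and call its output $b_n$, $\kappa_n$, $\beta_n^+$. The series $b:=\sum_{n\geq1}b_n$ converges in every $C^k$, and
\[
(\forall n\geq1)\quad0\leq b-(b_1+\dots+b_n)\leq\beta_n^+.
\]
So the conclusion of Proposition~\ref{p:stage} holds for $j_b$ at every stage.

Choose $u_0\in C^\infty(\TT^3)$ with $\|u_0-\iota W\bz_0\|\leq\varepsilon/3$. Put $t_0:=0$ and $t_n:=t_{n-1}+L_n/\kappa_n$, so that $t_n\to\infty$. Define
\[
\tau(t_{n-1}+s/\kappa_n):=n-1+\frac{1-e^{-2s}}{1-e^{-2L_n}}\qquad(0\leq s\leq L_n).
\]
Let $\bz(\cdot)$ be the piecewise affine curve with $\bz(n)=\bz_n$. For $t=t_{n-1}+s/\kappa_n\in[t_{n-1},t_n]$, the choice of $L_n$ gives $\|f^{(n)}(s)-W\bz(\tau(t))\|\leq\eta_n$. Applying \eqref{e:stage} to $u(t_{n-1}+\cdot)$, we find that
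\[
\|u(t)-\iota W\bz(\tau(t))\|\leq\|u(t_{n-1})-\iota W\bz_{n-1}\|+8\eta_n.
\]
By induction, the left side never exceeds $2\varepsilon/3$. Since $0\leq R_n-R_0\leq\varepsilon/3$, the theorem holds with $\bI\bw:=\iota W(R_0\be_0+\bw)$.
\end{proof}

\begin{corollary}[every convex gradient flow occurs]
\label{c:univ}
Let $\Phi$ be a proper lower semicontinuous convex function with a minimizer on a separable Hilbert space. Then the conclusion of Theorem~\ref{t:shadow} holds for every proximal sequence of $\Phi$. It also holds when $\bx(\cdot)$ is any gradient trajectory of $\Phi$.
\end{corollary}
\begin{proof}
We may assume that $\min\Phi=0$. A proximal sequence is bounded, and the left side of \eqref{e:sweep} is at most $\lambda(\Phi(\bx_m)-\Phi(\bx_n))\leq0$. By nonexpansiveness and Lemma~\ref{l:prox}(i), every trajectory is a uniform limit on $\RP$ of interpolated proximal sequences.
\end{proof}

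\subsection{Solutions and Ces\`aro means that converge only weakly}

Feeding the Gaussian sequence into Theorem~\ref{t:shadow} gives \textbf{R2} and \textbf{R3}.

\begin{theorem}[failure of strong convergence for $d\geq3$]
\label{t:counter}
Let $d\geq3$ and $\varepsilon\in\oi01$. There exist an admissible integrand $j$, with $D_\xi^2j$ bounded, and $u_0\in C^\infty(\TT^d)$ such that the following hold.
\begin{enumerate}
\item The solution of \eqref{e:pde} is bounded and converges weakly to some $\bar u$, but
\[
(\forall t\geq0)\quad\|u(t)-\bar u\|\geq(1-\varepsilon)\|u_0-\bar u\|>0.
\]
There is no sequence $t_n\to\infty$ along which $u(t_n)$ converges in measure.
\item The firmly nonexpansive mapping $\bT:=\Prox_E$ preserves order and integrals and is nonexpansive for every $L^p$ norm. No subsequence of the Ces\`aro means $\frac1n\sum_{k=1}^n\bT^{k-1}u_0$ converges in measure.
\end{enumerate}
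\end{theorem}
\begin{proof}
(i): Suppose first that $d=3$. Take the sequence \eqref{e:BT} with $\delta\in\oi0{1/3}$. By \eqref{e:BT2}, it satisfies \eqref{e:sweep}, and $\bx_n$ is the point of least norm on the segment $[\bx_{n-1},\bx_n]$. Hence $1-\delta\leq\|\bx(s)\|\leq1$ for all $s$, and $\bx(s)\weakly\bzero$. Apply Theorem~\ref{t:shadow} with tolerance $\delta$. The weak limit $\bar u$ exists by Fact~\ref{f:weak}, and $\|\bar u-\bI\bzero\|\leq\delta$. Therefore
\[
(\forall t\geq0)\quad1-3\delta\leq\|u(t)-\bar u\|\leq1+2\delta.
\]
This proves the inequality when $\delta$ is small. If $d>3$, let $j$ and $u$ be independent of the additional variables. Then $u$ is still the solution, by Proposition~\ref{p:wp}(iii), and all norms are multiplied by the same constant.

By Proposition~\ref{p:wp}(i), $|u|\leq\|u_0\|_\infty$. Convergence in measure of $u(t_n)$ would therefore imply strong convergence to $\bar u$, which is impossible.

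(ii): Multiplying $j$ by a positive constant only rescales time and does not affect (i). We may thus assume that $\sqrt{E(u_0)}\leq c/3$, where $c:=(1-\varepsilon)\|u_0-\bar u\|$. Lemma~\ref{l:prox}(i) gives $\|\bT^nu_0-u(n)\|\leq c/3$. The weak limit $\bar v$ of $(\bT^nu_0)_{n\geq0}$ then satisfies $\|\bar v-\bar u\|\leq c/3$, and so $\|\bT^nu_0-\bar v\|\geq c/3$ for all $n$. By Lemma~\ref{l:prox}(ii), the Ces\`aro means converge weakly to $\bar v$ and have no strongly convergent subsequence. Proposition~\ref{p:wp}(i) gives the stated properties of $\bT$. It also shows that the means are uniformly bounded, and we conclude as in (i).
\end{proof}

\begin{remark}[earlier work]
The construction draws on several sources.
\begin{enumerate}
\item The sequence \eqref{e:BT} is due to Bauschke and Tung \cite{BT1}. The firmly nonexpansive mapping they obtain from it by extension is not a proximal mapping. Proximal examples based on the same curve are in \cite{BT2}. Performing infinitely many steps by means of rapidly decreasing weights goes back to Baillon \cite{Baillon78}.
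\item Gaussian variables have been used to turn orthogonal projections into conditional expectations \cite{LHS}, and nearly reversible exchange by repeated averaging appears in \cite{Komisarski,FR}. In those works the operators are linear and their order is prescribed from outside. Lemma~\ref{l:bank} is a one-sided version, and the blocking property is what makes our system autonomous.
\item Three-dimensional conductors can imitate nonlocal interactions. For quadratic functionals this is known from homogenization; see Camar-Eddine and Seppecher \cite{CS}.
\item Krengel and Lin \cite{KL} and Krengel \cite{Krengel} showed that the norm and pointwise ergodic theorems fail for order preserving nonexpansive mappings. By Theorem~\ref{t:counter}(ii), both fail along every subsequence for the proximal mapping of a smooth variational integral.
\end{enumerate}
\end{remark}

\section{Strong convergence in dimensions one and two}
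\label{s:plane}

The solution in Theorem~\ref{t:counter} keeps moving while dissipating very little. We first show that this cannot happen on a line, at any scale. We then transfer the estimate to fields of lines and deduce \textbf{R4}.

\subsection{An inequality on an interval}

In the next lemma, $m$ plays the role of a heat capacity, $q$ that of a flux, and $q\,\partial_su$ that of the dissipation. It is essential that the constant does not depend on $T$, $L$ or $m$.

\begin{lemma}
\label{l:line}
There is an absolute constant $C_*$ with the following property. Let $u$ and $q$ be smooth functions of $(t,s)\in\cQ:=[0,T]\times[0,L]$, let $m\geq0$ be a smooth function of $s$, and let $\delta>0$. Then
\begin{multline*}
\int_0^L|u(T,s)-u(0,s)|\,m\,ds\leq C_*\bigg(\delta\int_0^Lm\,ds+\iint_\cQ|m\,\partial_tu-\partial_sq|\\
+\frac1\delta\iint_\cQ|q\,\partial_su|+\int_0^T\big(|q(t,0)|+|q(t,L)|\big)\,dt\bigg).
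\end{multline*}
\end{lemma}
\begin{proof}
Write $m(B):=\int_Bm\,ds$ and $M(s):=m([0,s])$. We call the sides $t=0$ and $t=T$ the \emph{ends} of $\cQ$. Fix a level $a\in\RR$, and set
\[
\eta_-(r):=1-\Theta\Big(\frac{r-a}\delta\Big),\quad\eta_0(r):=\Theta\Big(\frac{r-a}\delta-1\Big),\quad\eta_+(r):=\Theta\Big(\frac{r-a}\delta-2\Big).
\]
For $i\in\{-,0,+\}$, consider the form $\Omega_i:=\eta_i(u)\,m\,ds+\eta_i'(u)\,q\,dt$. It satisfies
\[
d\Omega_i=\big(\eta_i'(u)(m\,\partial_tu-\partial_sq)-\eta_i''(u)\,q\,\partial_su\big)\,dt\wedge ds.
\]
Define
\[
R(a):=\sum_i\bigg(\iint_\cQ|d\Omega_i|+\sum_{s\in\{0,L\}}\int_0^T|\eta_i'(u)q|(t,s)\,dt\bigg).
\]

\emph{Step 1: Most of the mass lies in crossing components.}
A connected component of $\{u<a+\delta\}$ is called \emph{cold} if it meets $\{u\leq a\}$. A component of $\{u>a+2\delta\}$ is called \emph{hot} if it meets $\{u\geq a+3\delta\}$. These components are disjoint and relatively open in $\cQ$, and by compactness there are finitely many. Such a component is \emph{crossing} if it meets both ends. For $t\in\{0,T\}$, let $B_t$ be the set of those $s$ for which $(t,s)$ lies in no crossing component.

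Let $K$ be a hot component that is not crossing. The form $\Omega_+$ vanishes near the relative boundary of $K$, so $1_K\Omega_+$ is smooth on $\cQ$. It vanishes on one end. By Stokes' theorem, the integral of $1_K\eta_+(u)m$ over the other end is at most the part of $R(a)$ contributed by $K$. The same argument, with $\Omega_-$, applies to cold components. Since $\eta_-=1$ below $a$ and $\eta_+=1$ above $a+3\delta$, we obtain
\begin{equation}
\label{e:bad}
m(B_0)+m(B_T)\leq R(a)+\sum_{t\in\{0,T\}}m\big(\{a<u(t,\cdot)<a+3\delta\}\big).
\end{equation}

\emph{Step 2: The fronts between crossing components barely move.}
We claim that
\begin{equation}
\label{e:front}
\int_0^L\big|\eta_0(u(T,s))-\eta_0(u(0,s))\big|\,m\,ds\leq R(a)+2m(B_0)+2m(B_T).
\end{equation}
This is clear if there is no crossing component. Otherwise, let $K_1,\dots,K_p$ be the crossing components. In $K_i$ choose a simple polygonal arc $\Gamma_i$ from $(0,s_i^0)$ to $(T,s_i^T)$ that otherwise lies in the interior of $\cQ$. Number the components so that $s_1^0<\dots<s_p^0$.

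Two paths in $\cQ$ that join the ends must meet if their endpoints are in opposite orders. Consequently, on either end, all points of $K_i$ lie to the left of all points of $K_{i+1}$. For $t\in\{0,T\}$ and $i<p$, put
\[
c_i^t:=\sup\{s:(t,s)\in K_i\}\in[s_i^t,s_{i+1}^t].
\]
Let $\epsilon_i:=1$ if $K_i$ is hot and $\epsilon_i:=0$ if $K_i$ is cold, so that $\Omega_0=\epsilon_i\,dM$ on $K_i$. The step function
\[
\psi^t:=\epsilon_1+\sum_{i<p}(\epsilon_{i+1}-\epsilon_i)1_{\left]c_i^t,L\right]}
\]
takes values in $\{0,1\}$ and equals $\eta_0(u(t,\cdot))$ almost everywhere outside $B_t$.

Suppose that $\epsilon_i=0$ and $\epsilon_{i+1}=1$, and set
\[
N^t:=M(s_{i+1}^t)-\int_{s_i^t}^{s_{i+1}^t}\eta_0(u(t,s))\,m\,ds.
\]
Stokes' theorem on the region $\cQ_i$ between $\Gamma_i$ and $\Gamma_{i+1}$ gives $|N^T-N^0|\leq\iint_{\cQ_i}|d\Omega_0|$. If we replace $\eta_0(u(t,\cdot))$ by $\psi^t$, then $N^t$ becomes $M(c_i^t)$. Hence
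\[
|M(c_i^T)-M(c_i^0)|\leq\iint_{\cQ_i}|d\Omega_0|+\sum_{t\in\{0,T\}}m\big(B_t\cap[s_i^t,s_{i+1}^t]\big).
\]
The same bound holds if $\epsilon_i=1$ and $\epsilon_{i+1}=0$; in that case use $N^t:=M(s_i^t)+\int_{s_i^t}^{s_{i+1}^t}\eta_0(u)m\,ds$. The regions $\cQ_i$ do not overlap. Summing over all $i$ with $\epsilon_i\neq\epsilon_{i+1}$, we get
\[
\int_0^L|\psi^T-\psi^0|\,m\,ds\leq R(a)+m(B_0)+m(B_T),
\]
and \eqref{e:front} follows.

\emph{Step 3: Integration over the level.}
Insert \eqref{e:bad} into \eqref{e:front}, and integrate over $a\in\RR$. The left side becomes $\int_0^L|u(T,s)-u(0,s)|\,m\,ds$. The right side becomes $3\int_\RR R(a)\,da+12\delta M(L)$. For every $r$ we have $\int_\RR|\eta_i'(r)|\,da=1$ and $\int_\RR|\eta_i''(r)|\,da=\|\Theta''\|_{L^1}/\delta$. The formula for $d\Omega_i$ now gives the result.
\end{proof}

\subsection{From intervals to line fields}

The integral curves of a line field can be recurrent, and there need not be an invariant density. Neither causes difficulty if we average Lemma~\ref{l:line} over long arcs, as in Calder\'on's transference argument \cite{Calderon}.

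\begin{proposition}
\label{p:field}
Let $N\subseteq\TT^d$ be open, let $\Pi$ be a smooth field of rank-one orthogonal projections on $N$, and let $I$ be a bounded open interval. Let $u\in H^1(I\times\TT^d)$, $0\leq\chi\in L^\infty(\TT^d)$, and $\Sigma\in L^2(I\times\TT^d;\RR^d)$. Suppose that $\chi$ and $\Sigma$ vanish for $x$ outside a compact set $K\subseteq N$, that $\Pi\Sigma=\Sigma$, and that $\mu:=\chi\,\partial_tu-\dv\Sigma$ is a measure of finite total variation $\|\mu\|$. Then, for all $t_1<t_2$ in $I$ and all $\delta>0$,
\[
\int\chi\,|u(t_2)-u(t_1)|\leq C_*\bigg(\delta\int\chi+\|\mu\|+\frac1\delta\iint_{I\times\TT^d}|\Sigma\cdot\nabla u|\bigg).
\]
\end{proposition}
\begin{proof}
Assume first that $u$, $\chi$ and $\Sigma$ are smooth. Lift them, together with the flat metric, to the double cover $\widetilde N:=\{(x,e):x\in N,\ |e|=1,\ \Pi(x)e=e\}$. Take $\zeta\in C_c^\infty(N)$ with $\zeta=1$ on $K$. On $\widetilde N$, the vector field $V:=\zeta e$ is smooth and compactly supported, and $\Sigma=qV$ with $q:=\Sigma\cdot e$. Let $\Xi_s$ be the flow of $V$, and let $w_s>0$ be its Jacobian. Then
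\begin{equation}
\label{e:jac}
\partial_sw_s=w_s\,(\dv V)\circ\Xi_s\quad\text{and}\quad\int_{\widetilde N}w_s\,g\circ\Xi_s=\int_{\widetilde N}g\quad\text{for $g\in L^1(\widetilde N)$.}
\end{equation}
For $z\in\widetilde N$, apply Lemma~\ref{l:line} on $[t_1,t_2]\times[0,L]$ to
\[
u^z(t,s):=u(t,\Xi_sz),\qquad m^z(s):=w_s(z)\chi(\Xi_sz),\qquad q^z(t,s):=w_s(z)q(t,\Xi_sz).
\]
By \eqref{e:jac},
\[
m^z\partial_tu^z-\partial_sq^z=w_s(z)\,\mu(t,\Xi_sz),\qquad q^z\partial_su^z=w_s(z)\,(\Sigma\cdot\nabla u)(t,\Xi_sz).
\]
Integrate the resulting inequality over $z$, use \eqref{e:jac} again, and divide by $2L$. This gives the claim, with time integrals over $[t_1,t_2]$ only, up to the additional term $2C_*\|\Sigma\|_{L^1}/L$. Now let $L\to\infty$.

In the general case, let a superscript $\varepsilon$ denote mollification in $(t,x)$. Apply the smooth case to $u^\varepsilon$, $\chi^\varepsilon$ and $\Pi\Sigma^\varepsilon$. We have
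\[
\chi^\varepsilon\partial_tu^\varepsilon-\dv(\Pi\Sigma^\varepsilon)=\mu^\varepsilon+\big(\chi^\varepsilon\partial_tu^\varepsilon-(\chi\,\partial_tu)^\varepsilon\big)+\dv\big((\Pi\Sigma)^\varepsilon-\Pi\Sigma^\varepsilon\big).
\]
In $L^1([t_1,t_2]\times\TT^d)$, the first term has norm at most $\|\mu\|$, and the second tends to $0$. So does the third, by Friedrichs' lemma \cite{Friedrichs}: if $c$ is smooth and $g\in L^2$, then $\nabla\big((cg)^\varepsilon-cg^\varepsilon\big)\to0$ in $L^2_{\rm loc}$. Finally, $\Pi\Sigma^\varepsilon\cdot\nabla u^\varepsilon\to\Sigma\cdot\nabla u$ in the same $L^1$ space, while $\chi^\varepsilon\to\chi$ and $u^\varepsilon(t_i)\to u(t_i)$ in $\bX$. Letting $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\subsection{The convergence theorem}

For an admissible $j$, the space of directions in which heat can flow at $x$ is
\begin{empheq}[box=\bluebox]{equation}
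\mathcal V(x):=\operatorname{span}\{D_\xi j(x,\xi):\xi\in\RR^d\}.
\end{empheq}
Set $U_k:=\{x:\dim\mathcal V(x)=k\}$. The dimension is lower semicontinuous in $x$. Hence $U_d$ is open, while $U_0$ and $U_0\cup U_1$ are closed.

\begin{theorem}[strong convergence]
\label{t:strong}
Let $j$ be admissible, and suppose that $\dim\mathcal V(x)\in\{0,1,d\}$ for almost every $x$; this is automatic if $d\leq2$. Let $u_0\in\bX$ and $\lambda>0$. Then $S_tu_0$ converges strongly as $t\to\infty$. The iterates $\Prox_{\lambda E}^nu_0$ and their Ces\`aro means converge strongly as well.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:prox}(iii), it suffices to treat $u(t):=S_tu_0$. By nonexpansiveness, the initial values with strongly convergent trajectories form a closed set, so we may assume that $u_0$ is smooth. After adding a constant, Proposition~\ref{p:wp} gives $0\leq u\leq K$ for some $K>0$, and
\[
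\partial_tu=\dv\sigma,\qquad\sigma:=D_\xi j(x,\nabla u)\in L^\infty_{\rm loc}(\RP;L^2).
\]
Let $\bar u$ be the weak limit of $u(t)$. Choose $t_n\to\infty$ such that $u(t_n)^2/(2K)$ converges weakly to some $\bar w$, and set
\begin{equation}
\label{e:chi}
\chi:=\bar w-\frac{\bar u^2}{2K},\quad\text{so that}\quad(u(t_n)-\bar u)^2\weakly2K\chi.
\end{equation}
The function $\chi$ is bounded and nonnegative. Since $\bar u$ is a minimizer, $\|u(t)-\bar u\|$ decreases. It is therefore enough to show that $\chi=0$.

\emph{Step 1: $\chi=0$ almost everywhere on $U_d$.}
Fix $\xi\in\RR^d$, and put $V:=D_\xi j(\cdot,\xi)$. Convexity gives $V\cdot\nabla u\leq j(x,\nabla u)+V\cdot\xi$. Since $J(u(t))\leq J(u_0)$, the positive part of $V\cdot\nabla u(t)$ is bounded in $L^1$. The integral $\int V\cdot\nabla u(t)=-\int u(t)\dv V$ is bounded too. Hence $V\cdot\nabla u(t)$ is bounded in $L^1$. Near any point of $U_d$, some $d$ of these vector fields form a basis. So $u(t)$ is bounded in $W^{1,1}_{\rm loc}(U_d)$, and Rellich's theorem gives $u(t)\to\bar u$ in $L^1_{\rm loc}(U_d)$. The claim follows from \eqref{e:chi}.

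\emph{Step 2: $u$ does not change on $U_0$.}
On $U_0$, the nonnegative function $j(\cdot,\xi)$ vanishes, and hence so does its gradient. By \eqref{e:adm} and \eqref{e:grad}, $|\sigma|\leq2C_j\dist(\cdot,U_0)^2|\nabla u|$. Put $\zeta_k:=\min\{1,(k\dist(\cdot,U_0)-1)_+\}$, or $\zeta_k:=1$ if $U_0=\varnothing$. Then $1-\zeta_k\to1_{U_0}$ pointwise, and
\begin{equation}
\label{e:cut}
|\sigma|\,|\nabla\zeta_k|\leq8C_j|\nabla u|/k.
\end{equation}
Test the equation with $(1-\zeta_k)\psi$, where $\psi$ is smooth, and let $k\to\infty$. This shows that $\partial_tu=0$ almost everywhere on $\RP\times U_0$.

\emph{Step 3: $\mu:=\chi\,\partial_tu-\dv(\chi\sigma)$ is a finite measure on $\oi0\infty\times\TT^d$.}
Let $v\in H^1(\TT^d)$. By convexity, $\sigma\cdot\nabla(u-v)\geq-j(x,\nabla v)$. Moreover, $\int\sigma\cdot\nabla(u-v)=-\frac12\frac d{dt}\|u-v\|^2$. Hence
\[
\int_0^T\!\!\int|\sigma\cdot\nabla(u-v)|\leq\tfrac12\|u_0-v\|^2+2TJ(v).
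\]
Using this for $0$ and for $v$, we obtain
\begin{equation}
\label{e:diss}
\int_0^\infty\!\!\int|\sigma\cdot\nabla u|\leq\tfrac12\|u_0\|^2,\qquad
\int_0^T\!\!\int|\sigma\cdot\nabla v|\leq\tfrac12\|u_0\|^2+\tfrac12\|u_0-v\|^2+2TJ(v).
\end{equation}
Since $j(x,\theta\xi)\leq j(x,\xi)$ for $\theta\in[0,1]$, we have $J(u(t)^2/(2K))\leq J(u(t))\to0$. Mazur's lemma thus provides $v_n,w_n\in H^1$, with values in $[0,K]$, such that
\[
v_n\to\bar u\ \text{ and }\ w_n\to\bar w\ \text{ in $\bX$},\qquad J(v_n)\to0,\qquad J(w_n)\to0.
\]
Set $\chi_n:=w_n-v_n^2/(2K)$. Then $\chi_n\to\chi$ in $\bX$, and so, in the sense of distributions,
\[
-\sigma\cdot\nabla\chi_n=\chi_n\partial_tu-\dv(\chi_n\sigma)\to\mu.
\]
Also $|\sigma\cdot\nabla\chi_n|\leq|\sigma\cdot\nabla w_n|+|\sigma\cdot\nabla v_n|$. Apply \eqref{e:diss}, and let $n\to\infty$ with $T$ fixed. The terms containing $T$ disappear, so the total variation of $\mu$ on $\oi0T\times\TT^d$ is bounded independently of $T$.

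\emph{Step 4: $\chi u(t)$ is Cauchy in $L^1$.}
Let $(\xi_i)_{i\geq1}$ be dense in $\RR^d$, and put $V_i:=D_\xi j(\cdot,\xi_i)$. For sufficiently small $c_i>0$, the matrix field $A:=\sum_ic_iV_i\otimes V_i$ is smooth, and the range of $A(x)$ is $\mathcal V(x)$. Let $N\supseteq U_1$ be the open set on which the largest eigenvalue of $A$ is simple, and let $\Pi$ be the corresponding spectral projection. It is smooth on $N$, and it projects onto $\mathcal V(x)$ when $x\in U_1$.

By Step 1 and the hypothesis, $\zeta_k\chi$ vanishes almost everywhere outside the compact set $U_1\cap\{\dist(\cdot,U_0)\geq1/k\}$. Furthermore,
\[
\zeta_k\chi\,\partial_tu-\dv(\zeta_k\chi\sigma)=\zeta_k\mu-\chi\,\sigma\cdot\nabla\zeta_k.
\]
Given $0<s<t<t'$, apply Proposition~\ref{p:field} to $u$, $\zeta_k\chi$ and $\zeta_k\chi\sigma$ on the interval $\oi s{t'+1}$, and let $k\to\infty$. By \eqref{e:cut} and Step 2,
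\[
\int\chi\,|u(t')-u(t)|\leq C_*\bigg(\delta\int\chi+|\mu|\big(\oi s\infty\times\TT^d\big)+\frac{\|\chi\|_\infty}\delta\int_s^\infty\!\!\int|\sigma\cdot\nabla u|\bigg).
\]
By Step 3 and \eqref{e:diss}, the last two terms tend to $0$ as $s\to\infty$. Since $\delta>0$ is arbitrary, $\chi u(t)$ is Cauchy in $L^1$. Its limit must be $\chi\bar u$.

Finally, \eqref{e:chi} gives
\[
2K\int\chi^2=\lim_n\int\chi\,(u(t_n)-\bar u)^2\leq K\lim_n\int\chi\,|u(t_n)-\bar u|=0.
\]
Thus $\chi=0$.
\end{proof}

\begin{remark}[scope]
The integrands \eqref{e:jb} satisfy $\dim\mathcal V(x)\leq2$ everywhere. So in dimension three, the one value that Theorem~\ref{t:strong} excludes does lead to failure. These integrands vanish outside a box, so the failure is not caused by periodicity. Our construction uses cutoff functions, and we make no claim about real-analytic integrands.
\end{remark}

\subsection{Summary}

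By Theorems~\ref{t:counter} and~\ref{t:strong}, the following statements about the dimension $d$ are equivalent:
\begin{enumerate}
\item $d\leq2$.
\item For every admissible $j$, every solution of \eqref{e:pde} converges strongly in $L^2(\TT^d)$.
\item For every admissible $j$, every orbit of $\Prox_E$ converges strongly.
\item For every admissible $j$, the Ces\`aro means of every orbit of $\Prox_E$ converge strongly.
\end{enumerate}

\end{document}
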